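# Tsallis Exploration: Exact Regret Exponents and Minimax Optimality for Maximum Entropy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how well Tsallis entropy explores when it is the only source of exploration. The learner maximizes reward plus entropy in its empirical model, with one deterministic, nonincreasing temperature. It is judged by its regret in the original Markov decision process (MDP), which has $S$ states, $A$ actions and horizon $H$, over $T$ episodes.

For the stepwise entropy of Tsallis MDPs with entropic index $q$, the best regret exponent is exactly $H/(H+1-q)$ when $q<1$, and it is $1$ when $q\ge1$. Applying the entropy to the state-action visitation improves the exponent to $\max\{1/2,q\}$ for $q<1$. For $q<1/2$, the leading term of the regret is $H^{1+1/(2-2q)}\sqrt{SAT}$, and we prove this tight up to one logarithm. A small index therefore attains the minimax rate $\tilde O(\sqrt{H^3SAT})$ without confidence sets, count-based bonuses, variance estimates or posterior sampling. Finally, $q=1/2$ is the only index for which one schedule gives both $\tilde O(\sqrt T)$ regret in the worst case and polylogarithmic regret on every fixed MDP.

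## 1 Introduction

Entropy maximization is one of the most common exploration methods in reinforcement learning (RL) [2]. It needs no estimate of uncertainty, only a temperature, which is often annealed during training. Lee et al. [1] replaced the Shannon-Gibbs (SG) entropy by the Tsallis entropy and observed that its entropic index $q$ changes how an agent explores. Their theory treats a known model. It does not say whether any index explores efficiently, or which index should be chosen.

The available theory of such exploration is mostly negative. Cesa-Bianchi et al. [3] showed that Boltzmann exploration with a monotone schedule is suboptimal even in bandits. In MDPs, randomizing each action separately can take time exponential in the horizon [4, 5]. The minimax regret $\sqrt{H^3SAT}$ [7] has been attained, up to logarithms, by confidence bonuses [6], elimination [9] and inflated posterior sampling [10]. Zamir et al. [8] recently removed the logarithms for large $T$. All of these methods quantify uncertainty explicitly, as does the entropy-based method of O'Donoghue [11].

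The Tsallis entropy has been successful in a different role. Tsallis-INF uses $q=1/2$ with importance-weighted losses and obtains both square-root and logarithmic regret in bandits [12]. Its extensions to MDPs regularize the visitation, and need either known transitions [13] or confidence sets [14]. Entropies of the visitation have also been used for reward-free exploration [19, 20].

The closest earlier methods use inverse gap weighting [15, 16], which in bandits is the limit $q\to0$ of the Tsallis policy. Foster et al. [17] extended it to MDPs through policy covers, and Levy et al. [18] through a logarithmic barrier on the visitation of an estimated model. In tabular MDPs, their bounds exceed the minimax rate by polynomial factors.

In this paper, we study the learner that solves its empirical model with an annealed Tsallis entropy and does nothing else. We find its best regret exponent for every $q>0$, both for the stepwise entropy of [1] and for the entropy of the visitation. The results are summarized below, with logarithms and lower-order terms omitted.

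| Index | Stepwise, worst case | Visitation, worst case | Visitation, fixed MDP, same schedule |
|---|---|---|---|
| $0<q<1/2$ | $T^{H/(H+1-q)}$ | $H^{1+\frac1{2-2q}}\sqrt{SAT}$ | $T^{\frac{1-2q}{2-2q}}$ |
| $q=1/2$ | $T^{H/(H+1/2)}$ | $\sqrt T$ | polylogarithmic |
| $1/2<q<1$ | $T^{H/(H+1-q)}$ | $T^q$ | polylogarithmic |
| $q\ge1$ | exponent $1$ | exponent $1$ | – |

Every exponent shown is tight, and the factors omitted for the visitation entropy are polynomial in $S$, $A$ and $H$. To our knowledge, this is the first proof that an entropy regularizer with one annealed temperature suffices for minimax-optimal regret in MDPs.

## 2 Background

In this section, we define episodic MDPs, the Tsallis entropy, and the two learners.

### 2.1 Markov Decision Processes

An MDP has $S$ states, $A\ge2$ actions, horizon $H$, and a known initial distribution. There are $Z=HSA$ triples $z=(h,s,a)$. A visit to $z$ produces a reward in $[0,1]$ with mean $r(z)$ and a next state with law $P_z$. Both laws are unknown.

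For a Markov policy $\pi$, let $\rho^\pi(z)$ be the probability of visiting $z$, and let $\rho_h^\pi$ be the resulting distribution at step $h$. The expected return is $J(\pi)=\langle\rho^\pi,r\rangle$. Let $V^\star$, $Q^\star$ and $J^\star$ be the optimal values, and let $\pi^\star$ be greedy for $Q^\star$ at every state. With $g(z)=V_h^\star(s)-Q^\star_h(s,a)$, the loss of a policy is
$$\Delta(\pi)=J^\star-J(\pi)=\langle\rho^\pi,g\rangle .$$
We write $\Delta_{\min}$ for the smallest positive loss of a deterministic Markov policy.

A learner that plays $\pi_t$ in episode $t$ has regret $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta(\pi_t)$. The supremum of this quantity over all MDPs of the given size is $\mathcal R(T)$.

### 2.2 Tsallis Entropy and $q$-Exponential Policies

As in [1], the Tsallis entropy is $S_q(p)=(1-\sum_xp(x)^q)/(q-1)$ for $q>0$, and $S_1$ is the SG entropy. For $q<1$ and a temperature $\alpha>0$, we use the notation
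$$m=\frac1{1-q},\qquad\theta=\frac m2,\qquad\lambda=\frac{q\alpha}{1-q}.$$
The distribution maximizing $\sum_a\pi(a)Q(a)+\alpha S_q(\pi)$ is then the $q$-exponential policy
$$\pi(a)=\Big(\frac{\lambda}{\nu-Q(a)}\Big)^m,\qquad \max_aQ(a)<\nu\le\max_aQ(a)+\lambda A^{1-q}. \tag{1}$$
The upper bound on the normalizer $\nu$ holds because a best action has probability at least $1/A$.

### 2.3 Learning with an Annealed Entropy

Let $n_t(z)$ count the visits to $z$ before episode $t$. The empirical model uses the sample mean reward $\hat r_t$ and the sample transition frequencies $\hat P_t$. An unvisited triple is given reward zero and a transition to the same state. Our upper bounds do not depend on this default. Hats denote quantities computed in the empirical model.

A *schedule* is a deterministic sequence $\alpha_1\ge\alpha_2\ge\dots>0$. It may depend on $q,S,A,H$, but not on $T$. In episode $t$, the two learners maximize the following objectives over $\pi$:
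$$\text{stepwise:}\quad \hat J_t(\pi)+\alpha_t\,\hat{\mathbb E}^\pi_t\sum_{h=1}^HS_q(\pi_h(\cdot|s_h)), \tag{2}$$
$$\text{visitation:}\quad \hat J_t(\pi)+\alpha_t\sum_{h=1}^HS_q(\hat\rho^\pi_{t,h}). \tag{3}$$
Problem (2) is the episodic Tsallis MDP, and is solved at every state by backward Tsallis value iteration. Problem (3) is strictly concave in the visitation. At states of zero empirical visitation, its policy is taken to be uniform.

**Definition 1.** The *regret exponent* of an objective and an index is the infimum, over schedules, of $\limsup_{T\to\infty}\log\mathcal R(T)/\log T$.

We put $L_t=4+\log(Zt)$ and $L=L_T$. The letters $c,C$ denote absolute constants unless stated otherwise. The symbol $\mathsf P$ denotes a factor of at most $(ZL)^{c_q}$, which may change between occurrences. Here $c_q$ depends only on $q$ and is bounded on $(0,1/4]$.

## 3 Bandit with Annealed Tsallis Entropy

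We begin with a single absorbing state, where (2) and (3) coincide and each step is a bandit.

Two requirements constrain the temperature. First, an action whose gap is of order $\alpha_t$ is played with constant probability, so regret $O(t^\beta)$ forces $\alpha_t=O(t^{\beta-1})$. Second, for $q<1$, an optimal action with unlucky early rewards is retried with probability of order $\alpha_t^m$. Recovery therefore needs $\sum_t\alpha_t^m=\infty$.

**Theorem 1.** For both objectives and every $q>0$, the regret exponent is at least $\min\{1,\max\{1/2,q\}\}$.

The proof is in Appendix E. In particular, no schedule gives the SG entropy or a sparse Tsallis entropy an exponent below one.

## 4 Stepwise Tsallis Entropy in MDPs

In an MDP, correcting an error may require $H$ consecutive actions that all look suboptimal. The next theorem gives the exact cost of this.

**Theorem 2.** Let $S\ge2$ and $0<q<1$. The regret exponent of the stepwise objective is
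$$\frac{H}{H+1-q}.$$
It is attained by the schedule $\lambda_t=t^{-1/(mH+1)}$.

*Proof Sketch.* The entropy costs about $\lambda_t$ per episode. A reward hidden behind $H$ unattractive actions is found at rate $\lambda_t^{mH}$. Balancing $T\lambda_T$ with $\lambda_T^{-mH}$ gives the exponent. The full proof is in Appendices D and E. ∎

Thus the stepwise entropy never attains $\sqrt T$ regret, and its exponent tends to one as the horizon grows.

## 5 Tsallis Entropy of the Visitation

In this section, we show that objective (3) removes this obstruction. We first derive its optimality equation, and then give upper and lower bounds on its regret.

### 5.1 Optimality Equation

The Tsallis entropy is not additive. Its chain rule weights $S_q(\pi_h(\cdot|s))$ by $\rho_h(s)^q$, whereas (2) uses the weight $\rho_h(s)$. For $q<1$, the former favors rarely visited states.

Write $\rho_t=\rho^{\pi_t}$, $\hat\rho_t=\hat\rho_t^{\pi_t}$, and $b_t(z)=\lambda_t\hat\rho_t(z)^{q-1}$.

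**Theorem 3.** Let $0<q<1$. The solution of (3) has $\hat\rho_t(z)>0$ at every triple reachable in the empirical model. There is a function $V$, with $V_{H+1}=0$, such that at these triples
$$V_h(s)=\hat r_t(z)+\hat P_{t,z}V_{h+1}+b_t(z). \tag{4}$$
Consequently, every policy $\pi$ satisfies
$$\hat J_t(\pi)+\langle\hat\rho_t^\pi,b_t\rangle=\hat J_t(\pi_t)+\langle\hat\rho_t,b_t\rangle,\qquad \langle\hat\rho_t,b_t\rangle\le\lambda_tH(SA)^{1-q}. \tag{5}$$

Comparing (4) with (1), the policy is again $q$-exponential. Its temperature at a state is $\alpha_t\hat\rho_{t,h}(s)^{q-1}$, which is determined by the optimization itself.

### 5.2 Regret Bounds

For a sufficiently large absolute constant $C_1$, we use the schedule
$$\lambda_t=\begin{cases}C_1H^{\theta}(SA)^{q-1/2}\,L_t/\sqrt t,&0<q<1/2,\\[2pt] C_1H^5\big(HSZ^2L_t^4/t\big)^{1-q},&1/2\le q<1.\end{cases} \tag{6}$$
It is nonincreasing because $L_t\ge4$. The first guarantee holds for each episode separately.

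**Theorem 4.** Let $0<q<1$. With objective (3) and schedule (6), for every MDP and every $T$,
$$\mathbb E\,\Delta(\pi_T)\le\mathsf P\min\big\{\lambda_T,\ \lambda_T^m\Delta_{\min}^{1-m}\big\}.$$
Hence $\mathcal R(T)\le\mathsf P\,T^{\max\{1/2,q\}}$ and
$$\mathrm{Reg}(T)\le\mathsf P\,\Delta_{\min}^{1-m}\,T^{\max\{0,1-\theta\}}.$$

With Theorem 1, this shows that the regret exponent of (3) is exactly $\min\{1,\max\{1/2,q\}\}$. At $q=1/2$, the regret is at most $\mathsf P\min\{\sqrt T,1/\Delta_{\min}\}$. The optimal policy need not be unique.

For $q<1/2$, we can also identify the leading term.

**Theorem 5.** Let $0<q<1/2$. With objective (3) and schedule (6), for every $T$,
$$\mathcal R(T)\le C\,L\,H^{1+\theta}\sqrt{SAT}+\mathsf P\,T^q .$$
In particular, the index $q=1/(4+\log H)$ gives
$$\mathcal R(T)\le C\,L\sqrt{H^3SAT}+(ZL)^CT^{1/4}.$$

*Proof Sketch.* The term $b_t$ is not a valid confidence bonus in every episode. However, $\hat\rho_t(z)$ can rarely be much larger than the past visit frequency of $z$, since the visits would otherwise accumulate. Thus $b_t(z)$ dominates a count-based bonus on average over time. Young's inequality compares that bonus with the Bernstein error, and the law of total variance bounds the remainder. The full proofs of Theorems 4 and 5 are in Appendix C. ∎

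For $T$ larger than a polynomial in $Z$, the second bound matches the minimax rate [7] up to the factor $L$.

### 5.3 Choice of the Entropic Index

A smaller index improves the dependence on the horizon in Theorem 5, but worsens the regret on a fixed MDP in Theorem 4. No schedule avoids either effect.

**Theorem 6.** Let $0<q<1/2$, $S\ge4$ and $H\ge2$. Consider objective (3) with any schedule.

(a) There are $\delta_q,k_q>0$, depending only on $q$, with the following property. If $\mathcal R(t)\le R\sqrt t+Mt^q$ for all $t\le T$, where $M\ge2$ and $T\ge(ZM)^{k_q}$, then
$$R\ge\delta_qH^{1+\theta}\sqrt{SA}.$$

(b) If $\mathcal R(T)\le T^{\beta+o(1)}$ with $1/2\le\beta<1$, then on one fixed MDP
$$\mathrm{Reg}(T)\ge T^{(1-\beta)(2-m)-o(1)}.$$

At $\beta=1/2$, the exponent in (b) is $1-\theta$, which matches Theorem 4. Theorems 1, 4 and 6(b) together give the following characterization.

**Corollary 1.** Let $S\ge4$ and $H\ge2$. Objective (3) admits a schedule with $\tilde O(\sqrt T)$ worst-case regret and polylogarithmic regret on every fixed MDP if and only if $q=1/2$.

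## 6 Conclusion

We have found the regret exponent of annealed Tsallis exploration for every entropic index. Efficient exploration requires $q<1$, and the entropy must be moved from the individual steps to the visitation. A small index is then minimax optimal, and $q=1/2$ alone combines square-root and polylogarithmic regret.

These results concern tabular MDPs and exact optimization. They do not contradict the good performance of $1<q<2$ reported in [1] for continuous control at a constant temperature. The lower bounds do not cover schedules that reheat or that know $T$. The best polynomial factor at $q=1/2$ remains open.

---

## Appendix A. Optimality Equation

*Proof of Theorem 3.* Discard the unreachable triples. The empirical visitations are exactly the nonnegative solutions of the linear Bellman flow equations, and some solution is positive in every remaining coordinate.

Up to a constant, the objective is $\langle\rho,\hat r_t\rangle+(\lambda_t/q)\sum_z\rho(z)^q$. Its slope is infinite at a zero coordinate, so the maximizer is positive. Stationarity, with multipliers $V$ for the flow equations, is (4).

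Summing (4) against $\hat\rho_t^\pi$ gives $\hat J_t(\pi)+\langle\hat\rho^\pi_t,b_t\rangle=\mathbb EV_1(s_1)$ for every $\pi$. Concavity gives $\sum_z\hat\rho_t(z)^q\le H(SA)^{1-q}$. ∎

## Appendix B. Accuracy of the Empirical Model

This appendix applies to either learner. Define
$$\xi_t(z)=\hat r_t(z)+\hat P_{t,z}V^\star_{h+1}-Q^\star_h(s,a).$$
Then $|\xi_t|\le H$, and telescoping $V^\star$ in the empirical model gives
$$\hat J_t(\pi)=J^\star+\langle\hat\rho_t^\pi,\xi_t-g\rangle. \tag{7}$$

Let $\sigma(z)^2$ be the variance of the reward plus $V^\star_{h+1}(s')$ at $z$. Expanding the square gives
$$\sigma(z)^2\le P_z(V_{h+1}^\star)^2-V_h^\star(s)^2+2H+2Hg(z).$$
Therefore every policy satisfies
$$\langle\rho^\pi,\sigma^2\rangle\le4H^2. \tag{8}$$

### B.1 Change of Model

Let $D^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$, and put $D_t^2(z)=D^2(P_z,\hat P_{t,z})$. Let $\eta_t^\pi$ be $D^2$ between the true and empirical laws of the state-action trajectory of $\pi$.

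Replace the transition kernels one step at a time. The triangle inequality for $D$ and the Cauchy–Schwarz inequality give
$$\eta_t^\pi\le H\min\{\langle\rho^\pi,D_t^2\rangle,\ \langle\hat\rho_t^\pi,D_t^2\rangle\}. \tag{9}$$
Since $p\le2p'+2(\sqrt p-\sqrt{p'})^2$, every function $f$ on triples with $0\le f\le M$ satisfies
$$\langle\rho^\pi,f\rangle\le2\langle\hat\rho_t^\pi,f\rangle+2HM\eta_t^\pi . \tag{10}$$
The same holds with the two models exchanged.

### B.2 Concentration

Fix $T$. With probability at least $1-1/T$, the following hold for all $z$ and $t\le T$, the first two whenever $n=n_t(z)\ge1$:
$$|\xi_t(z)|\le C\Big(\sigma(z)\sqrt{\tfrac Ln}+\tfrac{HL}n\Big),\qquad D_t^2(z)\le\frac{CSL}n,\qquad\sum_{\tau\le t}\rho_\tau(z)\le2n+CL. \tag{11}$$
The first two follow from Bernstein's inequality and a union bound over triples, sample sizes and next states. The third follows from Ville's inequality for the supermartingale $\exp\sum_{\tau\le t}(\rho_\tau(z)/2-\mathbb 1\{z\text{ is visited in episode }\tau\})$.

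Call this event $\mathcal E$. For a large absolute constant $C_0$, define
$$\Phi=C_0HSZL^3,\qquad N_t=n_t+\Phi,\qquad w_t=(\Phi/N_t)^{1-q}.$$
Note that $w_t(z)\in(0,1]$ is nonincreasing in $t$.

**Lemma 1.** On $\mathcal E$, the following hold for all $t\le T$, $z$ and $\pi$.

1. $|\xi_t|\le2Hw_t^\theta$ and $|\xi_t|\le C\sigma\sqrt{L/N_t}+4H\Phi/N_t$.
2. $\eta_t^\pi\le4H\min\{\langle\rho^\pi,w_t\rangle,\langle\hat\rho_t^\pi,w_t\rangle\}$. Each of these two inner products is at most $10H^2$ times the other.
3. $\sum_{\tau\le T}\rho_\tau(z)/(n_\tau(z)+1)\le CL^2$ and $\sum_{\tau\le T}\eta_\tau^{\pi_\tau}\le\Phi$.
4. $\sum_{\tau\le T}\rho_\tau(z)/N_\tau(z)\le5L$ and $\sum_{\tau\le T}\hat\rho_\tau(z)/N_\tau(z)\le5L$.

*Proof.* If $n_t\le\Phi$, use $|\xi_t|\le H$ and $D_t^2\le2$. Otherwise, use (11) and $N_t\le2n_t$. Since $w_t^\theta=\sqrt{\Phi/N_t}$, this proves part 1 and also $D_t^2\le4\Phi/N_t\le4w_t$. Part 2 follows from (9) and (10).

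For numbers $x_t\in[0,1]$ with partial sums $X_t$, we have
$$\sum_{t\le T}\frac{x_t}{1+X_t}\le\log(1+T)\le L. \tag{12}$$
Take $x_t=\rho_t(z)$. By (11), $1+X_t\le CL(n_t+1)$, which gives the first claim of part 3. The second follows from (9) and $D_t^2\le CSL/(n_t+1)$, for $C_0$ large.

We also have $X_t\le2n_t+\Phi$. The event of visiting $z$ satisfies $\hat\rho_\tau(z)\le2\rho_\tau(z)+2\eta_\tau^{\pi_\tau}$, so $\sum_{\tau\le t}\hat\rho_\tau(z)\le4N_t$. Applying (12) to both sequences gives part 4. ∎

## Appendix C. Regret Bounds for the Visitation Entropy

We first show that the empirical model ranks all policies nearly correctly. The form of this statement follows analyses of inverse gap weighting [16]. Our proof finds one episode in which $b_t$ dominates the estimation error, and then uses the monotonicity of the counts.

**Lemma 2.** Under schedule (6), on $\mathcal E$ and for $T^{1/4}\le t\le T$,
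$$\langle\rho^{\pi^\star},w_t\rangle\le\mathsf P\,t^{q-1}, \tag{13}$$
$$\hat J_t(\pi^\star)-\hat J_t(\pi)\ge\Delta(\pi)/4-\mathsf P\lambda_t\quad\text{for all }\pi. \tag{14}$$

*Proof.* Put
$$\Gamma=\lambda_t\Big(\frac t{10ZL\Phi}\Big)^{1-q},\qquad\kappa=\frac\Gamma{2^{13}H^4}.$$
We may assume $\Gamma\ge2^{14}H^5$. For $q\ge1/2$, this follows from (6) and $L\le4L_t$. For $q<1/2$, we have $\Gamma\ge t^{1/2-q}/\mathsf P$, so the assumption can fail only if $t\le\mathsf P$. Both claims are then trivial.

Next, for every $\tau\le T$,
$$|\xi_\tau|\le2Hw_\tau^\theta\le\kappa w_\tau+\mathsf P\lambda_t. \tag{15}$$
For $q\ge1/2$, this holds because $\theta\ge1$ and $\kappa\ge2H$. For $q<1/2$, the inequality $2Hw^\theta>\kappa w$ implies
$$2Hw^\theta\le2H(2H/\kappa)^{1/(1-2q)}\le\mathsf Pt^{-1/2}\le\mathsf P\lambda_t.$$

By Lemma 1(4), some $\tau\in(t/2,t]$ has $\sum_z\hat\rho_\tau(z)/N_\tau(z)\le10ZL/t$. Since $\lambda_t\le\lambda_\tau\le2\lambda_t$, in this episode
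$$b_\tau\ge\Gamma w_\tau,\qquad|\xi_\tau|\le b_\tau/2+\mathsf P\lambda_t.$$
By (5) and (7), every $\pi$ satisfies
$$\langle\hat\rho_\tau^\pi,b_\tau+\xi_\tau-g\rangle=\langle\hat\rho_\tau,b_\tau+\xi_\tau-g\rangle\le\mathsf P\lambda_t.$$
Using (10) and Lemma 1(2), we obtain
$$\frac\Gamma2\langle\hat\rho^\pi_\tau,w_\tau\rangle\le\langle\hat\rho_\tau^\pi,g\rangle+\mathsf P\lambda_t\le2\Delta(\pi)+8H^3\langle\hat\rho^\pi_\tau,w_\tau\rangle+\mathsf P\lambda_t .$$
Absorb the middle term, using $8H^3\le\Gamma/4$. Then apply Lemma 1(2) and $w_t\le w_\tau$ to get
$$\Gamma\langle\rho^\pi,w_t\rangle\le80H^2\Delta(\pi)+\mathsf P\lambda_t. \tag{16}$$
The choice $\pi=\pi^\star$ gives (13).

In episode $t$ itself, (10), (15), (16) and Lemma 1(2) give
$$\langle\hat\rho_t^\pi,|\xi_t|\rangle\le10H^2\kappa\langle\rho^\pi,w_t\rangle+\mathsf P\lambda_t\le\Delta(\pi)/8+\mathsf P\lambda_t,$$
$$\langle\hat\rho_t^\pi,g\rangle\ge\Delta(\pi)/2-4H^3\langle\rho^\pi,w_t\rangle\ge3\Delta(\pi)/8-\mathsf P\lambda_t.$$
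Insert these in (7) for $\pi$ and for $\pi^\star$. Since $\langle\hat\rho_t^{\pi^\star},g\rangle=0$, this proves (14). ∎

### C.1 Proof of Theorem 4

Take $t=T$ and work on $\mathcal E$. By (5), every $\pi$ satisfies
$$\hat J_t(\pi^\star)-\hat J_t(\pi)\le\langle\hat\rho_t^\pi,b_t\rangle. \tag{17}$$
For $\pi=\pi_t$, the right side is at most $Z\lambda_t$. Hence (14) gives $\Delta(\pi_t)\le\mathsf P\lambda_t$.

If the error term in (14) exceeds $\Delta_{\min}/8$, this bound also implies $\Delta(\pi_t)\le\mathsf P\lambda_t^m\Delta_{\min}^{1-m}$.

Otherwise, we use a self-bounding argument in the spirit of [12]. By (14) and (17), every suboptimal deterministic $\pi$ satisfies $\Delta(\pi)\le8\langle\hat\rho_t^\pi,b_t\rangle$. Drawing one action in advance for each $(h,s)$ represents $\pi_t$ as a mixture of deterministic policies, with the same weights in both models.

Let $u\le\Delta(\pi_t)/\Delta_{\min}$ be the total weight of the suboptimal ones, and let $\rho^-$ be their contribution to $\hat\rho_t$. Then $\rho^-\le\min\{\hat\rho_t,u\}$, so
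$$\Delta(\pi_t)\le8\langle\rho^-,b_t\rangle\le8\lambda_t\sum_z\rho^-(z)^q\le8Z\lambda_t\big(\Delta(\pi_t)/\Delta_{\min}\big)^q.$$
Thus $\Delta(\pi_t)\le(8Z\lambda_t)^m\Delta_{\min}^{1-m}$.

The complement of $\mathcal E$ contributes at most $H/T$. Both bounds absorb it, because $\Delta_{\min}\le H$. Summing over episodes gives the regret bounds. ∎

### C.2 Proof of Theorem 5

Work on $\mathcal E$, whose complement contributes at most $H$. Write $\rho^\star=\rho^{\pi^\star}$ and $\hat\rho_t^\star=\hat\rho_t^{\pi^\star}$.

By (13) and Lemma 1(2), for $t\ge T^{1/4}$ we have $\eta_t^{\pi^\star}\le\bar\eta_t:=\mathsf Pt^{q-1}$, with one fixed factor $\mathsf P$. For real $t>0$, define the increasing sets
$$K_t=\{z:\rho^\star(z)\ge4\bar\eta_t\}.$$
Since $|\sqrt{\hat\rho_t^\star(z)}-\sqrt{\rho^\star(z)}|\le\sqrt{\bar\eta_t}$, we have $\hat\rho_t^\star\ge\rho^\star/4$ on $K_t$.

Equations (5) and (7) give $\langle\hat\rho_t,g\rangle=\langle\hat\rho_t-\hat\rho^\star_t,b_t+\xi_t\rangle$. Applying (10) three times, for $t\ge T^{1/4}$,
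$$\begin{aligned}\Delta(\pi_t)\le{}&4\langle\rho_t,|\xi_t|\rangle+2\lambda_tH(SA)^{1-q}+6H^2(\eta_t^{\pi_t}+\bar\eta_t)\\&+4\langle\rho^\star,|\xi_t|\rangle-\frac12\sum_{z\in K_t}\rho^\star(z)b_t(z).\end{aligned} \tag{18}$$

**The first line.** By Cauchy–Schwarz, (8), and Lemma 1(1) and (4),
$$\sum_{t\le T}\langle\rho_t,|\xi_t|\rangle\le C\sqrt{4H^2T}\sqrt{5ZL^2}+\mathsf P.$$
The second term sums to at most $CLH^{1+\theta}\sqrt{SAT}$. The third sums to at most $\mathsf PT^q$, by Lemma 1(3) and $\sum_{t\le T}t^{q-1}\le LT^q$. Since $\theta>1/2$, all three are within the claimed bound.

**Averaging $b_t$ over time.** Define
$$c_t(z)=\lambda_t\Big(\frac t{20LN_t(z)}\Big)^{1-q}.$$
Fix $z$. By Lemma 1(4), fewer than $t/4$ episodes $\tau$ have $\hat\rho_\tau(z)/N_\tau(z)>20L/t$. So at least $t/4$ episodes $\tau\in(t/2,t]$ have $b_\tau(z)\ge c_t(z)$.

If $z\in K_{t/2}$, then $z\in K_\tau$ for all these $\tau$. Since $\sum_{\tau\le t<2\tau}4/t\le4$, it follows that
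$$\sum_{2T^{1/4}\le t\le T}\ \sum_{z\in K_{t/2}}\rho^\star(z)c_t(z)\le4\sum_{T^{1/4}\le\tau\le T}\ \sum_{z\in K_\tau}\rho^\star(z)b_\tau(z). \tag{19}$$

**The second line.** For $y\ge0$ and $0\le\sigma\le H$, Young's inequality and $1/(1-\theta)\ge2$ give
$$\sigma\sqrt y\le H^\theta y^{1-q}+\big(\sigma H^{-\theta^2}\big)^{1/(1-\theta)}\le H^\theta y^{1-q}+H^{\theta-1}\sigma^2.$$
Take $y=t/(20LSAN_t)$. Then
$$\sqrt{L/N_t}=L\sqrt{20SA/t}\,\sqrt y,\qquad c_t=C_1H^\theta L_t\sqrt{SA/t}\;y^{1-q}.$$
Since $L\le4L_t$, Lemma 1(1) gives, for $C_1$ large,
$$4|\xi_t|\le\frac{c_t}8+CL\sqrt{SA/t}\,H^{\theta-1}\sigma^2+16Hw_t .$$
Multiply by $\rho^\star$ and sum over $t\ge2T^{1/4}$ and $z\in K_{t/2}$. The three terms are handled as follows.

- By (19), the first is cancelled by the negative terms of (18).
- By (8), the second sums to at most $CLH^{1+\theta}\sqrt{SAT}$.
- By (13), the third sums to at most $\mathsf PT^q$.

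Triples outside $K_{t/2}$ contribute at most $16ZH\bar\eta_{t/2}$ in episode $t$, and hence $\mathsf PT^q$ in total. The remaining terms, from episodes before $2T^{1/4}$, contribute at most $CH^2T^{1/4}\le C(H\sqrt T+H^3)$. This proves the first claim.

For $q=1/(4+\log H)$, we have $q\le1/4$ and $H^{\theta-1/2}\le H^q\le e$. This gives the second claim. ∎

## Appendix D. Upper Bound for the Stepwise Entropy

In this appendix, $\lesssim$ and $\tilde O$ hide powers of $L$ and constants depending on $q,S,A,H$. Take $t=T$, work on $\mathcal E$, and write $\lambda=\lambda_t$, so that $t\lambda^{mH+1}=1$.

The soft action values are uniformly bounded. By (1), every action has probability $\gtrsim\lambda^m$ in all episodes up to $t$. Let $p=p(h,s)$ be the largest probability with which any policy reaches $s$ at step $h$, and ignore states with $p=0$. Then, by (11),
$$\rho_{\tau,h}(s)\gtrsim p\lambda^{m(h-1)}\quad(\tau\le t),\qquad n_t(h,s,a)+1\gtrsim tp\lambda^{mh}. \tag{20}$$

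We use the simulation identity
$$\hat J_t(\pi)-J(\pi)=\sum_z\rho^\pi(z)\big[(\hat r_t-r)(z)+(\hat P_{t,z}-P_z)\hat V^\pi_{h+1}\big],$$
where $\hat V^\pi$ is the unregularized value of $\pi$ in the empirical model.

**Steps $h<H$.** By (11) and (20), each such term has absolute value
$$\lesssim\frac p{\sqrt{n_t+1}}\le\lambda+\frac p{\lambda(n_t+1)}\lesssim\lambda+\frac1{t\lambda^{mh+1}}\lesssim\lambda,$$
because $mh+1\le mH$.

**Step $H$.** Fix a state. By (11), $|\hat r_\tau(a)-r(a)|\le u_\tau(a):=\min\{1,CH\sqrt{L/n_\tau(a)}\}$. By Lemma 1(3), some $\tau\in(t/2,t]$ has $\rho_\tau(z)\lesssim(n_\tau(z)+1)/t$ for all $z$. Then (20) gives
$$\pi_\tau(a)\lesssim(n_\tau(a)+1)\lambda^{m+1}/p.$$
Put $b(a)=\nu-\hat r_\tau(a)$, with $\nu$ as in (1). The last bound implies $b(a)^m\gtrsim p\,u_\tau(a)^2/\lambda$.

If $u_\tau(a)>b(a)/8$, then $p\,u_\tau(a)^2/\lambda\lesssim u_\tau(a)^m\le u_\tau(a)$. In all cases, therefore,
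$$u_\tau(a)\le b(a)/8+\tilde O(\lambda/p). \tag{21}$$
An empirically best action has $b\lesssim\lambda$. Applying (21) to it gives $\nu\le\max_ar(a)+\tilde O(\lambda/p)$. Hence $b(a)\le g(a)+u_\tau(a)+\tilde O(\lambda/p)$, and (21) yields
$$u_t(a)\le u_\tau(a)\le g(a)/7+\tilde O(\lambda/p).$$

Combining the two cases, $|\hat J_t(\pi)-J(\pi)|\le\Delta(\pi)/7+\tilde O(\lambda)$ for every $\pi$. The entropy is bounded, so $\hat J_t(\pi^\star)-\hat J_t(\pi_t)\lesssim\lambda$. Thus $\mathbb E\Delta(\pi_t)\lesssim\lambda_t$, and summing gives $\mathcal R(T)\lesssim T^{mH/(mH+1)}$. Since $mH/(mH+1)=H/(H+1-q)$, this is the upper bound in Theorem 2. ∎

## Appendix E. Lower Bounds

### E.1 Cost of a High Temperature

**Lemma 3.**

1. For either objective and any $q>0$, if $\mathcal R(t)=O(t^\beta)$ with $\beta<1$, then $\alpha_t=O(t^{\beta-1})$.
2. For objective (3) with $q<1$, we have $\mathcal R(t)\ge2^{-m-1}tH\min\{1,\lambda_t(SA)^{1-q}\}$.
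3. For objective (3) with $q<1$, one fixed MDP has $\mathrm{Reg}(T)=\Omega(\sum_{t\le T}\lambda_t^m)$.

*Proof.* Make every state absorbing. Action 1 pays $x\in(0,1]$ and the other actions pay zero. The empirical transitions are always correct, and the empirical reward of action 1 is $0$ or $x$.

For part 1, start from a single state. The probability of action 1 is a continuous function of its empirical reward divided by the temperature, and equals $1/A$ at zero. So for $x=\min\{1,c\alpha_t\}$, with $c=c(q,A)$ small, it is at most $3/4$ in all episodes up to $t$. The regret is at least $tx/4$, which proves the claim.

For the other parts, start uniformly. By (4), $\rho_\tau(h,s,1)\ge1/(SA)$ and
$$\rho_\tau(h,s,a)^{q-1}\le(SA)^{1-q}+x/\lambda_\tau\qquad(a\ne1).$$
The choice $x=\min\{1,\lambda_t(SA)^{1-q}\}$ gives part 2. The choice $x=1$, with $\lambda_\tau\le\lambda_1$, gives part 3. ∎

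### E.2 Proof of Theorem 1

Every learner has $\mathcal R(T)=\Omega(\sqrt T)$, already on Bernoulli bandits [21]. Suppose that $\mathcal R(T)=O(T^\beta)$ with $\beta<\min\{1,q\}$. By Lemma 3, $\alpha_t=O(t^{\beta-1})$.

Use one absorbing state. At step 1, action 1 pays a Bernoulli$(3/4)$ reward and the other actions pay $1/2$. All later rewards are zero.

Consider an auxiliary run with the same action randomness, in which action 1 always pays zero. Almost surely, another action is eventually tried. From then on, the probability of action 1 is:

- at most $(2\lambda_t)^m$ if $q<1$;
- at most $e^{-1/(2\alpha_t)}$ if $q=1$;
- zero once $q\alpha_t/(q-1)\le1/2$ if $q>1$.

Each sequence is summable. So for some $k$, the auxiliary run uses action 1 at most $k$ times with probability at least $1/2$.

Independently, the first $k$ true rewards of action 1 are all zero with probability $4^{-k}$. On both events, the two runs agree forever. Thus $\mathrm{Reg}(T)\ge4^{-k}(T-k)/8$, a contradiction. ∎

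### E.3 Proof of the Lower Bound in Theorem 2

Constants here may depend on $q,A,H$. The episode starts in a *lock* state with probability $p$, and otherwise in an absorbing state with zero rewards. In the lock, action 1 stays there and pays zero, except at step $H$, where it pays a prize of 1. Every other action leaves the lock and pays $r_h=(H-h+1)/(2H)$.

At the first arrival at each step of the lock, the policy is uniform. So with probability at least $2^{-H}$, no first arrival uses action 1. Call this event $F$. On $F$, the prize can first be found only after a leaving action has been tried at every step.

Suppose that such actions have been tried and the prize has not been found. In the unregularized empirical model, action 1 then has gap $1/(2H)$ at every step. The entropy changes each value by $O(\lambda_t)$. By (1), episode $t$ finds the prize with probability at most $Cp\lambda_t^{mH}$.

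Choose
$$p=\min\Big\{1,\ 2^{-H-1}\Big/\Big(C\sum_{t\le T}\lambda_t^{mH}\Big)\Big\}.$$
With probability at least $2^{-H-1}$, the prize is not found by episode $T$. Until it is found, action 1 has probability at most $1/2$ at step $H$, so $\Delta(\pi_t)\ge p/4$. Hence
$$\mathcal R(T)\ge\frac{cT}{1+\sum_{t\le T}\lambda_t^{mH}}.$$
If $\mathcal R(T)=O(T^\beta)$ with $\beta<1$, Lemma 3 bounds the right side below by $\Omega(T^{\min\{1,(1-\beta)mH\}}/\log T)$. Therefore $\beta\ge(1-\beta)mH$, which is the claim. ∎

### E.4 Cost of a Low Temperature

**Lemma 4.** In the setting of Theorem 6, suppose that $\varepsilon>0$ and an integer $t_0$ satisfy
$$CZ\le t_0\le\varepsilon^{-2}\le\frac T{CS},\qquad A(4\lambda_{t_0})^m\le\frac15,\qquad\frac{\varepsilon^{2-m}}{H^m}\sum_{t_0<t\le T}\lambda_t^m\le c,$$
where $C$ is sufficiently large and $c$ is sufficiently small. Then $\mathcal R(T)\ge cH\varepsilon T$.

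*Proof.* **The instance.** There are three absorbing states, called *low*, *middle* and *high*, with initial masses $2/5$, $1/10$ and $2/5$. At steps $h\ge2$, action 1 pays $1/4$, $1/2$ and $3/4$ in them, respectively. All other rewards are zero.

The remaining mass $1/10$ is uniform on $S-3$ *contexts*. At step 1 in a context, action 1 leads to high with probability $1/2+\varepsilon$, and to low otherwise. Every other action leads to middle, and has gap $x=(H-1)\varepsilon/2\ge H\varepsilon/4$.

Fix a context $s$. Put $z=(1,s,1)$ and $n=\lceil\varepsilon^{-2}\rceil$, and consider three events.

- $F_1$: by episode $t_0$, action 1 has been tried in all three absorbing states at all steps $h\ge2$.
- $F_2$: the first action used in $s$ is not action 1.
- $F_3$: for all $k\in[n,2n]$, at most a fraction $1/2-\varepsilon$ of the first $k$ samples of $z$ lead to high. Here the samples are drawn in advance.

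The event $F_3$ holds if the centered sum of the samples is at most $-6\sqrt n$ at time $n$ and moves by at most $\sqrt n$ in the next $n$ steps. By the Berry–Esseen and Kolmogorov inequalities, $\Pr(F_3)\ge c_1$ for an absolute constant $c_1>0$.

By symmetry, $\Pr(F_2)\ge1/2$. The event $F_2$ is decided before any sample of $z$ is used, so it is independent of $F_3$.

At each step of an absorbing state, the policy is uniform until action 1 is tried there. Hence $\Pr(F_1^c)\le3He^{-t_0/(10A)}\le c_1/8$.

**Trapped episodes.** Call an episode $t>t_0$ *trapped* if $F_1$ holds, some action other than 1 has been tried in $s$, and $z$ has been visited and has empirical frequency of high at most $1/2-\varepsilon$. This is determined before the episode starts.

In a trapped episode, (4) shows that at steps $h\ge2$, each zero-reward action in low or high has visitation at most $(4\lambda_t)^m$. Action 1 therefore has visitation at least $1/5$ in these two states, and at most $1/5$ in middle. So its term $b_t$ is largest in middle. Applying (4) in $s$, to action 1 and to a tried action leading to middle, gives
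$$b_t(z)\ge(H-1)\varepsilon/2=x.$$
At step 1, the true and empirical visitations agree. Thus $z$ is visited with probability at most $(\lambda_t/x)^m$.

The expected number of visits to $z$ in trapped episodes up to $T$ is therefore at most $16cn$. For small $c$, this number is below $n$ except with probability $c_1/8$.

**The regret.** On $F_1\cap F_2\cap F_3$, the visits to $z$ numbered $n+1,\dots,2n$ can occur only in trapped episodes. So with probability at least $c_1/4$, the triple $z$ is visited fewer than $2n$ times.

By Chebyshev's inequality, the context occurs at least $T/(20(S-3))\ge4n$ times, except with probability $c_1/8$. Its expected number of suboptimal actions is thus at least $c_1T/(320(S-3))$. Multiplying by $x$ and summing over contexts proves the lemma. ∎

### E.5 Proof of Theorem 6

**Part (a).** Put $W=H^\theta\sqrt{SA}$, so that $W^2=H^mSA$. Suppose that $R\le\delta HW$ with $\delta\le1$. By Lemma 3(2) and $m<2$,
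$$\min\{1,\lambda_t(SA)^{1-q}\}\le8\big(\delta Wt^{-1/2}+Mt^{q-1}\big)\qquad(t\le T).$$
Take $t_0=\lceil(ZM)^k\rceil$ with $k$ a large absolute constant. For $t\ge t_0$, the right side is at most $1/20$. Thus it bounds $\lambda_t(SA)^{1-q}$ itself, and $A(4\lambda_{t_0})^m\le1/5$.

Let $\varepsilon=KW/\sqrt T$, where $K^2$ is the constant $C$ of Lemma 4. Since $\theta<1$, summation gives
$$\frac{\varepsilon^{2-m}}{H^m}\sum_{t_0<t\le T}\lambda_t^m\le C_q\big(\delta^m+WM^2T^{\theta-1}\log T\big),$$
where $C_q$ depends only on $q$.

For $\delta$ small and $k_q$ large, all hypotheses of Lemma 4 hold. It gives $\mathcal R(T)\ge cKHW\sqrt T$. After decreasing $\delta$ and increasing $k_q$ if necessary, this exceeds $R\sqrt T+MT^q$, a contradiction.

**Part (b).** By Lemma 3(1), $\lambda_t\to0$. So a fixed $t_0\ge CZ$ satisfies $A(4\lambda_{t_0})^m\le1/5$.

Take $\beta<\beta'<1$ and $\varepsilon=T^{\beta'-1}$. For large $T$, the first two hypotheses of Lemma 4 hold and its conclusion fails. The third hypothesis must therefore fail, so
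$$\sum_{t\le T}\lambda_t^m=\Omega\big(T^{(1-\beta')(2-m)}\big).$$
Apply Lemma 3(3) and let $\beta'$ decrease to $\beta$. ∎
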